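\documentclass[prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Sharp Anderson transition and one-parameter scaling for unitary chaotic
cavities on diamond lattices with a large scale factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the average conductance of a hierarchical diamond lattice of chaotic cavities
without time-reversal symmetry, joined by tunnel barriers. Using an exact composition law
for non-ideal leads, we control the renormalization flow through the Anderson transition.
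The results hold in dimensions $d>2$, provided the scale factor of the lattice is large
enough depending on $d$. We prove that a single critical point separates the insulator
from the metal, and that the localization length and the conductivity follow power laws
whose exponents obey Wegner's relation. Near the critical point the average conductance
converges to a function of one scaling variable. This function and the exponents depend on
the lattice but not on the barriers.
\end{abstract}

\maketitle

\section{Introduction}

Phase-coherent transport through a cavity with chaotic dynamics is well described by random
matrix theory.\cite{beenakker} When time-reversal symmetry is broken, as we assume
throughout, the scattering matrix of the cavity is uniformly distributed on the unitary
group. The conductance, in units of the conductance quantum, is the sum $G=\sum_iT_i$ of
the transmission eigenvalues.

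A lead is called non-ideal if it contains a barrier, with tunneling probabilities
$\Gamma_i$. For one such lead the joint density of the $T_i$ was found by Vidal and
Kanzieper.\cite{VK,JVK} Rodr\'iguez-P\'erez, Marino, Novaes and Vivo\cite{RMNV} turned it
into an expansion in $1-\Gamma_i$ for any number of channels. They observed that the
barrier lowers the average conductance, and asked for a treatment of two non-ideal leads.
Semiclassical series for that case were obtained later.\cite{OBN}

The case of two non-ideal leads matters beyond a single cavity. Any conductor attached to a
cavity acts as a barrier with $\Gamma_i=T_i$, so the map from the two leads to the $T_i$
can be iterated. Its iteration is a renormalization group for Anderson localization.
Scaling theory\cite{wegner,AALR,EM} predicts the outcome in dimension $d>2$. There should
be one critical point. At that point the localization length $\xi$ should diverge with an
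exponent $\nu$ and the conductivity $\sigma$ should vanish with the exponent $(d-2)\nu$.
Near it the conductance of a sample of size $L$ should depend only on $L/\xi$. Approximate
real-space schemes of Migdal--Kadanoff type have long been used to explore this
picture.\cite{shapiro,efetov,DFZ}

Rigorous work has mostly concerned the phases themselves. Recent preprints claim pure point
spectrum for the Anderson model on $\mathbb Z^2$, and an interval of absolutely continuous
spectrum at weak disorder for $d\ge3$.\cite{openai} Mobility edges are known on trees of
large degree,\cite{AL} which are infinite-dimensional. Both phases occur in ultrametric
random matrices,\cite{vSW} and the transition is known to be unique in the simplified
$H^{2|2}$ model.\cite{poudevigne} We know of no published proof of critical power laws or
of one-parameter scaling for a finite-dimensional conductor in a Wigner--Dyson class.

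In this work we give such a proof on diamond lattices.\cite{BO} The network of level $0$ is
a barrier, with conductance $g_0=\sum_i\Gamma_i$. The network of level $n+1$ consists of
$m$ parallel chains. Each chain is made of $b$ copies of the network of level $n$, with a
chaotic cavity between consecutive copies. All cavities are independent. The length is
$L=b^n$ and the dimension $d$ is defined by $\kappa\equiv m/b=b^{d-2}$. Let $g_n$ be the
average conductance at level $n$, and put
\be
\sigma=\lim_{n\to\infty}\frac{g_n}{L^{d-2}},\qquad
\frac1\xi=-\limsup_{n\to\infty}\frac{\ln g_n}{L}.
\ee
The first limit always exists, as we shall see. Our formulas involve Zirnbauer's average
conductance of a thick wire of classical resistance $t$,\cite{zirnbauer,MMZ}
\be\label{wire}
\cG(t)=\sum_{l\ge0}(2l+1)\int_0^\infty 2\lambda\tanh(\pi\lambda)\,
\frac{e^{-[\lambda^2+(l+1/2)^2]t}}{\lambda^2+(l+1/2)^2}\,d\lambda,
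\qquad \Lambda(t)=-\frac{t\,\cG'(t)}{\cG(t)}.
\ee
We show below that $t\cG(t)$ decreases strictly from $1$ to $0$. Let $t_\kappa$ be the
solution of $t\cG(t)=1/\kappa$.

By a \emph{barrier family} we mean finitely many nondecreasing $C^1$ functions
$\Gamma_i(g_0)\in[0,1]$ with sum $g_0$, defined for $0\le g_0\le g_{\max}$, where
$g_{\max}\ge 2b/t_\kappa$. An example is $\Gamma_i=g_0/N$ with $N\ge2b/t_\kappa$ channels.
The symbol $\asymp$ means that the ratio of the two sides lies between positive constants,
which may depend on the lattice and on the family.

\begin{theorem}
Fix $\delta>0$ and $D\ge2$. Let $b\ge b_0(\delta,D)$ and $(1+\delta)b\le m\le b^D$. There
are a number $\nu>0$ and a nondecreasing function $\cF$ on $\mathbb R$, with
$\cF(-\infty)=0$ and $\cF(+\infty)=\infty$, which depend only on $b$ and $m$ and have the
following property. For every barrier family there are $g_c>0$ and $A>0$ such that:

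(i) If $0<g_0<g_c$ then $0<\xi<\infty$. If $g_0>g_c$ then $\sigma>0$.

(ii) As $g_0$ tends to $g_c$ from below and from above, respectively,
\be
\xi\asymp(g_c-g_0)^{-\nu},\qquad \sigma\asymp(g_0-g_c)^{(d-2)\nu}.
\ee

(iii) If $n\to\infty$ with $u=A(g_0-g_c)L^{1/\nu}$ fixed, then $g_n\to\cF(u)$.

(iv) Both $g_c$ and the critical conductance $\cF(0)$ are of the form
$(b/t_\kappa)[1+O(b^{-2/3})]$, and
\be\label{nu}
b^{1/\nu}=\Lambda(t_\kappa)+O(b^{-1/5}).
\ee
\end{theorem}

Three dimensions, $m=b^2$, are thus covered for every sufficiently large $b$. We stress
that (i)--(iii) are exact statements about a fixed lattice. Below, $c$, $C$ and $O(\cdot)$
denote constants and bounds that depend only on $\delta$ and $D$. A subscript $b$ allows
dependence on the lattice and on the family. We always take $b$ large.

\section{Exact composition law}

A \emph{conductor} is a two-terminal scatterer with finitely many channels and random
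transmission eigenvalues. When it is attached to a cavity its eigenvectors drop out, by the
invariance of Haar measure. Channels with $T_i=0$ may be added at will, because closing one
channel of a Haar-distributed scattering matrix leaves a Haar-distributed matrix.

For $x\ge0$ and $0\le y\le1$, let $r=x+y$ and define
\be
\Pi=\prod_i\frac{1-T_iy}{1+T_ix},\qquad Z=\la\Pi\ra,\qquad U=\frac{1-Z}{r}.
\ee
The average conductance is $g=U(0)$, where $0$ stands for $x=y=0$. The function $Z$ is the
generating function that links transmission eigenvalues to Efetov's sigma
model.\cite{efetov,rejaei} Inspection of each factor gives
\be\label{elem}
e^{-Gr/(1-r)}\le\Pi\le\min\Big\{\frac1{1+Gr},\,\frac1{(1+r)^{G}}\Big\},\qquad
0\le U\le\min\Big\{g,\frac1r\Big\},
\ee
where the first inequality is for $r<1$.

Let $\cM$ be the product of the hyperbolic plane and the sphere, of curvatures $-1$ and
$+1$. If $\theta_1,\theta_2$ are the distances from the origin in the two factors, set
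$x=\sinh^2(\theta_1/2)$ and $y=\sin^2(\theta_2/2)$. Functions of $(x,y)$ are then radial
functions on $\cM$. We normalize the volume so that their integral is $\int dx\,dy$, and
write $*$ for their convolution. The Laplacian is
\be
\Delta=\partial_x\,x(1+x)\,\partial_x+\partial_y\,y(1-y)\,\partial_y .
\ee
Its radial eigenfunctions are the products of Legendre functions
$\varphi=P_{-1/2+i\lambda}(1+2x)P_l(1-2y)$, with $-\Delta\varphi=E\varphi$ and
$E=\lambda^2+(l+1/2)^2\ge1/4$. The transform $\hat\psi=\int\psi\varphi$ turns convolutions
into products.\cite{helgason} Its Plancherel measure $d\omega$ is
$(2l+1)\,2\lambda\tanh(\pi\lambda)d\lambda$, summed over $l$. Writing $\varphi_0$ for the
case $\lambda=l=0$, we have the standard bounds
\be\label{phi}
|\varphi|\le\varphi_0\le\min\{1,\,C(1+x)^{-1/3}\},\qquad |1-\varphi|\le Er .
\ee
We use the norm $\|\psi\|=\int|\psi|\varphi_0$. It satisfies $|\hat\psi|\le\|\psi\|$ and
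$\|\psi*\psi'\|\le\|\psi\|\,\|\psi'\|$, and $\|1/r\|$ is finite.

Since $\Delta r=2(1+x-y)$ and $|\nabla r|^2=r(1+x-y)$, the function $1/r$ is harmonic away
from the origin. It has unit flux there, so its transform is $1/E$. We set
\be
\cD W=r\Delta(W/r)=\Delta W-\frac2r\,\nabla r\cdot\nabla W,\qquad
f=-\Delta U=\frac{\cD Z}{r}.
\ee
Green's identity then gives
\be\label{fhat}
\hat f=E\hat U=1-E\int\frac{Z\varphi}{r},\qquad U=f*\frac1r .
\ee

\begin{lemma}\label{Lpos}
Every conductor satisfies $0\le f\le\la G^2+2G\ra$, $\int f\le1$, $f(0)=\la G^2\ra$ and
$|\nabla Z|^2\le Z\,\cD Z$.
\end{lemma}

\begin{proof}
Let $v(x)=\sum_iT_i/(1+T_ix)$. Differentiation yields
\be\label{logsub}
\cD\ln\Pi=r^2\sum_i\frac{T_i^2(1-T_i)}{(1+T_ix)^2(1-T_iy)^2}\ge0,\qquad
|\nabla\ln\Pi|^2=x(1+x)v(x)^2+y(1-y)v(-y)^2 .
\ee
The function $f$ is the average of $\Pi/r$ times the sum of these two expressions. This
gives its sign and its value at the origin. The upper bound follows from
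$\Pi\,\cD\ln\Pi\le rG$, $\Pi(1+x)v(x)^2\le G^2+G$ and $\Pi(1-y)v(-y)^2\le G^2$. The
integral of $f$ is the flux of $-\nabla U$ at infinity, which is the probability that
$G>0$. Finally, \eqref{logsub} implies $|\nabla\Pi|^2\le\Pi\,\cD\Pi$, and this survives
averaging by the Cauchy--Schwarz inequality.
\end{proof}

Thus $f$ is the step distribution of a random walk on $\cM$, possibly killed. The next
lemma says that putting conductors in series amounts to taking successive steps. It is a
counterpart, for arbitrary barriers, of the Fourier analysis of the sigma model in
Refs.~\onlinecite{zirnbauer,MMZ}. Our proof does not use supersymmetry.

\begin{lemma}\label{Lcomp}
For two independent conductors in parallel, $Z=Z_1Z_2$. For two independent conductors
joined in series through a cavity,
\be\label{series}
f=f_1*f_2,\qquad U=U_1*f_2=f_1*U_2 .
\ee
\end{lemma}

\begin{proof}
The first claim is clear. For the second we may take both conductors deterministic. Fix
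$\lambda$ and $l$, and let $\chi(T)$ be the value of $\hat f$ for given eigenvalues
$T=(T_1,\dots,T_N)$, with $N>l$. By \eqref{elem} and \eqref{fhat}, $\chi$ is continuous on
$[0,1]^N$, is unchanged by adding closed channels, and tends to $1$ when $G\to\infty$. Also
$|\chi|\le1$.

Suppose the numbers $z_i=1/T_i$ are finite and distinct. As a function of $y$,
$(1-\Pi)/r$ is a polynomial of degree less than $N$, equal to $1/(x+z_i)$ at $y=z_i$.
Mehler's formula reads
\be
\int_0^\infty\frac{P_{-1/2+i\lambda}(1+2x)}{x+z}\,dx
=\frac{\pi}{\cosh\pi\lambda}\,P_{-1/2+i\lambda}(2z-1).
\ee
Hence $\chi$ is proportional to the $l$th Legendre coefficient of the polynomial that
interpolates $P_{-1/2+i\lambda}(2z-1)$ at the $z_i$. By Cramer's rule,
\be\label{BK}
\chi(T)\propto\frac{\det[P_{s_j}(2z_i-1)]}{\prod_{i<k}(z_i-z_k)},
\ee
where the $s_j$ are $0,1,\dots,N-1$ with $l$ replaced by $-1/2+i\lambda$.

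Transfer matrices $M$ belong to $\mathrm U(N,N)$, and the $T_i$ label the double cosets of
$\mathrm U(N)\times\mathrm U(N)$.\cite{beenakker} The Berezin--Karpelevich
formula\cite{BK} states that the right side of \eqref{BK} is a multiple of a spherical
function $\Phi$ of this pair. This means that $\Phi(1)=1$ and that the average of
$\Phi(MkM')$ over $k\in\mathrm U(N)\times\mathrm U(N)$ equals $\Phi(M)\Phi(M')$.

The total transfer matrix is $M_1M_0M_2$. The distribution of the matrix $M_0$ of the
cavity is invariant under this subgroup on both sides. Therefore
\be
\la\chi(T)\ra=c_N\,\chi(T^{(1)})\,\chi(T^{(2)}),\qquad
c_N=\frac{\la\chi\ra_{\rm ideal}}{\chi(1,\dots,1)^2},
\ee
where the numerator refers to a cavity with two ideal leads of $N$ channels, and the
denominator is nonzero for large $N$. By continuity the identity extends to all
$T^{(1)},T^{(2)}\in[0,1]^N$.

Now add closed channels and let $N\to\infty$. Only $c_N$ changes. The conductance of the
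ideal cavity has average $N/2$ and bounded variance,\cite{beenakker} so $c_N\to1$. This
proves $\hat f=\hat f_1\hat f_2$, and \eqref{series} follows from \eqref{fhat}.
\end{proof}

Two laws of classical circuits survive quantum interference as exact inequalities.

\begin{lemma}\label{Lray}
In a network built from barriers by the two operations of Lemma~\ref{Lcomp}, the average
conductance is nondecreasing in every $\Gamma_i$. For two conductors in series, of average
conductances $g^{(1)}$ and $g^{(2)}$, one has $1/g\ge1/g^{(1)}+1/g^{(2)}$.
\end{lemma}

\begin{proof}
The function $U$ of a barrier increases pointwise with each $\Gamma_i$. Both operations
preserve the pointwise order of $U$, because $Z\ge0$ and $f\ge0$.

For the second claim, Jensen's inequality and continuity reduce us to deterministic
conductors with all $T_i<1$. Put $a_j=-\ln\Pi_j$ and
$I_{jk}=\int r^{-2}\Pi_1\Pi_2\nabla a_j\cdot\nabla a_k$. Integrating $g=\int U_1f_2$ by
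parts gives $g=I_{12}$. The field $r^{-2}\Pi_1\Pi_2\nabla a_j$ has flux $G_j$ at the origin
and none at infinity. Since $\cD a_j\le0$, the divergence theorem gives
$I_{jj}+I_{12}\le G_j$. Hence $g^2\le I_{11}I_{22}\le(G_1-g)(G_2-g)$, which is the claim.
\end{proof}

In particular $g_{n+1}\le\kappa g_n$, so $\sigma$ exists. One renormalization step, denoted
by a prime, is the exact map
\be\label{RG}
U_{\rm ch}=f^{*(b-1)}*U,\qquad Y=1-rU_{\rm ch},\qquad Z'=Y^m ,
\ee
where $U_{\rm ch}$ and $Y$ are the functions $U$ and $Z$ of one chain.

\section{Long chains}

Call a conductor \emph{$K$-regular} if it is a parallel connection of one or more
independent conductors, each with $\la G^2\ra\le K\la G\ra$. A barrier is $1$-regular,
since its channels are in parallel. A $K$-regular conductor has $\mathrm{var}\,G\le Kg$ and
\be\label{reg}
e^{-gr/(1-r)}\le Z\le e^{-gr/(1+Kr)} .
\ee
The lower bound, for $r<1$, holds for every conductor by \eqref{elem} and Jensen's
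inequality. For the upper bound, \eqref{elem} and the Cauchy--Schwarz inequality show that
each component has $1-Z\ge\la Gr/(1+Gr)\ra\ge\la G\ra r/(1+Kr)$.

Let $p_t$ be the heat kernel of $\cM$, and define
\be
P(t)=p_t(0)=\int e^{-Et}d\omega,\qquad U_t=\int_t^\infty p_s\,ds,\qquad
Z_t=1-rU_t=r\int_0^tp_s\,ds .
\ee
Then $U_t(0)=\cG(t)$ and $\Lambda=tP/\cG$. The mean of $E$ under $e^{-Et}d\omega/P(t)$
decreases to $1/4$ as $t\to\infty$. The ratio $P/\cG$ lies between $1/4$ and this mean, so
both are bounded when $t$ is bounded away from zero. We now prove a local central limit
theorem for the walk.

\begin{lemma}\label{Lclt}
Fix $K\ge1$ and $t_-\!>0$. Let $t_-\le t\le5D\ln b$ and $0\le\zeta\le b^{-1/4}$. Consider
$b-1$ or $b$ conductors, each $K$-regular and with $|b/g-t|\le\zeta$. For large $b$, with
$C$ depending also on $K$ and $t_-$,
\be\label{clt}
\int\Big|\prod_j\hat f_j-e^{-Et}\Big|\,d\omega\le C(\zeta+b^{-2/3})\,P(t).
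\ee
\end{lemma}

\begin{proof}
For $r\le1$ the area element is $r\,dr$, so \eqref{reg} gives
$\int_{r\le1}Z/r=g^{-1}+O(g^{-2})$ and $\int_{r\le1}Z=O(g^{-2})$. For $r>1$ we have
$Z\le e^{-cg}$. From \eqref{phi} and \eqref{fhat} we obtain
\be\label{smallE}
\hat f=1-E/g+O(E^2/g^2).
\ee
For $E\le b^{1/10}$ the product is therefore $e^{-Et}[1+O(E\zeta+b^{-2/3})]$. This range
contributes at most the right side of \eqref{clt}. Since $P(t)\ge b^{-C}$, it is enough to
show that the remaining ranges contribute less than any power of $b$.

For $b^{1/10}<E\le cb/t$, with $c$ small, \eqref{smallE} bounds the product by
$e^{-Et/2}$. This suffices because $\omega$ grows polynomially.

For $E>cb/t$, note that $G/g\to1$ in probability along any sequence of $K$-regular
conductors with $g\to\infty$. By \eqref{logsub} and Fatou's lemma,
$\liminf g^{-2}f(x/g,y/g)\ge e^{-x-y}$. As $\int f\le1$, the rescaled $f$ converges to
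$e^{-x-y}$ in $L^1$. So does the rescaled heat kernel $p_{1/g}$. Hence
$\hat f-e^{-E/g}\to0$ uniformly, and $|\hat f_j|\le1-c'$ in this range. Moreover
$\int|\hat f_j|^2d\omega=\int f_j^2\le Cb^2$ by Lemma~\ref{Lpos}. The product thus
contributes at most $Cb^2(1-c')^{b-3}$.
\end{proof}

The instability of the critical point will come from the first part of the next lemma.

\begin{lemma}\label{Lwire}
(a) $\Lambda(t)>1$ for all $t>0$. (b) For $t\le1/2$, uniformly on $\cM$,
$1-Z_t=[1+O(t)](1-e^{-r/t})$.
\end{lemma}

\begin{proof}
We use the following minimum principle. Suppose that $(\partial_t-\Delta)\psi_t\ge0$ on
$\cM$ for $t>0$, and that the negative part $\psi_t^-$ is at most $1/r$ and tends to zero
away from the origin as $t\to0$. Then $\psi_t\ge0$. Indeed
$\psi_t\ge-p_{t-s}*\psi_s^-$, and the right side vanishes as $s\to0$ by dominated
convergence.

(a) Take a chain of $b$ barriers with $g=b/t$ and let $b\to\infty$. By Lemma~\ref{Lclt},
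its functions $U$ and $f=-\Delta U$ converge uniformly to $U_t$ and $p_t$. The gradients of
$U$ then converge by elliptic regularity. So Lemma~\ref{Lpos} gives
$|\nabla Z_t|^2\le Z_t\cD Z_t$. Since $\partial_tZ_t=\cD Z_t$, the smooth function
$\psi_t=tp_t+(Z_t\ln Z_t)/r$ obeys
\be
(\partial_t-\Delta)\psi_t=\frac1r\Big(\cD Z_t-\frac{|\nabla Z_t|^2}{Z_t}\Big)\ge0 .
\ee
Hence $\psi_t\ge0$. At the origin $\psi_t(0)=tP(t)-\cG(t)$. If this vanished for some $t$,
the strong minimum principle would make it vanish at all earlier times, and analyticity at
all times. That contradicts $\Lambda(t)\ge t/4$.

(b) A function of $r$ alone satisfies $\cD W=r(1+x-y)W''$, and $|x-y|\le r$. Let
$h=1/(e^t-1)$, so that $dh/dt=-h(h+1)$. From $\ln(1+r)\ge r/(1+r)$ we see that
$W=(1+r)^{-h}$ obeys $\partial_tW\ge\cD W$. From $-\ln(1-r)\le r/(1-r)$ we see that
$W=(1-r)_+^{h+1}$ obeys the opposite inequality. The minimum principle, applied to
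$\pm(W-Z_t)/r$, gives
\be
(1-r)_+^{h+1}\le Z_t\le(1+r)^{-h}.
\ee
As $h=1/t+O(1)$, both bounds differ from $e^{-r/t}$ by $O(t)\min\{1,r/t\}$.
\end{proof}

It follows that $t\cG(t)$ decreases strictly from $1$ to $0$, as announced.

We now fix the constants. Let $t_-$ be a small number depending on $\delta$, with
$2t_-\le t_{1+\delta}$. How small it must be is determined in Lemma~\ref{Lmetal}. Let
$K\ge1$ be at least twice the supremum of $P/\cG$ on $[t_-,\infty)$. From now on
\emph{regular} means $K$-regular. Let $t_+=5\ln m$. Since $\cG(t)\le Ce^{-t/4}$ for
$t\ge1$, we have $2t_-\le t_\kappa\le t_+-1$.

Consider a regular conductor with $t=b/g\in[t_-,t_+]$. By Lemmas~\ref{Lpos} and
\ref{Lclt}, the first two moments of the conductance of the chain are $\cG(t)$ and $P(t)$,
with relative errors $O(b^{-2/3})$. The renormalized conductor is therefore regular, and
$t'=b/g'$ satisfies
\be\label{flow}
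\ln\frac{t'}t=-\ln[\kappa\,t\,\cG(t)]+O(b^{-2/3})
=\int_{t_\kappa}^t\frac{\Lambda(s)-1}{s}\,ds+O(b^{-2/3}).
\ee
The integrand is positive and tends to $1/4$, so it lies between $c$ and $C$ on
$[t_-,\infty)$. Consequently, once $|t-t_\kappa|>Cb^{-2/3}$, the trajectory moves
monotonically away from $t_\kappa$ and leaves $[t_-,t_+]$ in $O_b(1)$ steps.

\section{The two phases}

We next find what happens outside $[t_-,t_+]$. In this section $n$ counts steps from a
given conductor of average conductance $g$.

\begin{lemma}\label{Lins}
Let $0<g\le b/t_+$, and put $\varrho=\|f\|=\|U\|/4$ and $a=-\ln\varrho$. Then
$a\ge1.2\,(\ln m)/b$ and, for $n\ge1$,
\be
c\,e^{-3ab^n}\le g_n\le\la G^2+2G\ra\,(9m^2)^n\,e^{-ab^n/20}.
\ee
\end{lemma}

\begin{proof}
By \eqref{fhat} and the lower bound in \eqref{reg},
$1-\varrho=\frac14\int Z\varphi_0/r\ge[1-o(1)]\,t_+/4b$ as $b\to\infty$. This is the bound
on $a$. From $U_{\rm ch}\le U'\le mU_{\rm ch}$ we get
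$\varrho^b\le\varrho'\le m\varrho^b$, whence
\be
e^{-ab^n}\le\varrho_n\le e^{-[a-(\ln m)/(b-1)]b^n}\le e^{-ab^n/10}.
\ee
The lower bound on $g_n$ follows from $\varrho\le Cg^{1/3}$, a consequence of \eqref{elem}
and \eqref{phi}. For the upper bound let $B=\la G^2+2G\ra$. Lemma~\ref{Lpos} gives
$\int|\hat f|^bd\omega\le\varrho^{b-2}B$. The chain therefore has
$\la G^2\ra\le\varrho^{b-2}B$ and $\la G\ra\le4\varrho^{b-2}B$. Thus
$B'\le9m^2\varrho^{b-2}B$, and we iterate.
\end{proof}

\begin{lemma}\label{Lmetal}
If $t_-$ is small enough, a regular conductor with $g\ge b/t_-$ has
$c\,\kappa^ng\le g_n\le\kappa^ng$ for all $n$.
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{Lray}. Say that a conductor has type $(h,q)$ if
$Z\le q+(1-q)e^{-hr}$ everywhere. This implies $g\ge(1-q)h$. By \eqref{reg} the initial
conductor has type $(g/2,e^{-g/2K})$.

Suppose the type is $(h,q)$, with $s=b/h$ and $bq$ small. Lemma~\ref{Lwire}(b) gives
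$U\ge\alpha U_{1/h}$ with $\alpha=(1-q)(1-C/h)$. Using $f*U_{1/h}=U*p_{1/h}$ to replace the
$b$ conductors one at a time, we get $U_{\rm ch}\ge\alpha^bU_s$. By Lemma~\ref{Lwire}(b)
again, the chain has type $(1/s,w)$ with $w=bq+Cs$. Here $C$ is an absolute constant.

Assume $w\le1/16$ and define $r_1$ by $e^{-r_1/s}=\sqrt w$. The function
$w+(1-w)e^{-r/s}$ is log-convex and equals $1$ at $r=0$. At $r_1$ it is at most
$\sqrt w\,(1+\sqrt w)\le e^{-(1-\sqrt w)r_1/s}$. Hence it is at most
$e^{-(1-\sqrt w)r/s}$ for $r\le r_1$, and at most $2\sqrt w$ beyond. Taking the $m$th
power, we find that the renormalized conductor has type
\be
h'=\kappa h\,(1-\sqrt w),\qquad q'=(2\sqrt w)^m\le w/2b .
\ee
So $w'\le w/2+Cs'$, and $s'\le s/(1+\delta/2)$ as long as $w$ is small in terms of
$\delta$. Initially $s\le2t_-$ and, for large $b$, $bq\le t_-$. If $t_-$ is small enough,
induction shows that $w$ remains small and decays geometrically. The product of the factors
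$1-\sqrt w$ is then bounded below.
\end{proof}

\section{Linearization near the critical point}

So far the critical region has only been confined to a narrow interval. To shrink it to a
point we need an estimate whose error is proportional to the distance between two
trajectories.

Write $g_\kappa=b/t_\kappa$, $\Lambda_\kappa=\Lambda(t_\kappa)$ and $\zeta=b^{-1/4}$. Note
that $1+c\le\Lambda_\kappa\le C\ln b$ and $mb\,P(t_\kappa)=\Lambda_\kappa g_\kappa^2$. The
\emph{window} is the set of regular conductors with $|b/g-t_\kappa|\le\zeta$. For any two
conductors, \eqref{fhat} and \eqref{RG} give the exact identity
$U'-\tilde U'=\cA(U-\tilde U)$, where
\be\label{secant}
\cA\psi=mb\,Q\,(k*\psi),\qquad
Q=\frac1m\sum_{j=0}^{m-1}Y^j\tilde Y^{m-1-j},\qquad
k=\frac1b\sum_{j=0}^{b-1}f^{*j}*\tilde f^{*(b-1-j)} .
\ee
We always have $0\le Q\le1$ and $\|k\|\le1$. We also have $k*(1/r)\le1/r$, because
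$f*(1/r)=U\le1/r$.

In the window $\cA$ is almost of rank one. To state this, define
\be
\ell(\psi)=\frac1{P(t_\kappa)}\int e^{-Et_\kappa}\hat\psi\,d\omega,\qquad
\|\psi\|_+=\|\psi\|+b^{-D-3}\sup r|\psi| .
\ee
Clearly $|\ell(\psi)|\le\|\psi\|$. Let $\psi_\kappa$ be the multiple of $e^{-g_\kappa r}$
with $\ell(\psi_\kappa)=1$. By \eqref{phi}, its prefactor is
$g_\kappa^2[1+O(1/g_\kappa)]$, and both of its norms are $1+O(1/g_\kappa)$.

\begin{lemma}\label{Llin}
(a) For a pair of conductors in the window,
\be\label{rankone}
\|\cA\psi-\Lambda_\kappa\ell(\psi)\psi_\kappa\|\le b^{-1/5}\|\psi\| ,
\ee
and the same holds with $\|\cdot\|_+$ on both sides. Moreover
$\sup|\cA\psi|\le Cb^{D+1}\|\psi\|$.

(b) There is $\gamma>0$ such that, if $\cA_1$ belongs to a second pair $U_1,\tilde U_1$ in
the window,
\be\label{holder}
\|(\cA-\cA_1)\psi\|\le
C_b\big(\|U-U_1\|+\|\tilde U-\tilde U_1\|\big)^\gamma\,\|\psi\|_+ .
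\ee
\end{lemma}

\begin{proof}
(a) Write $k*\psi=\int\hat k\hat\psi\varphi\,d\omega$. Lemma~\ref{Lclt} and \eqref{phi}
give
\be
|k*\psi|\le2P(t_\kappa)\|\psi\|,\qquad
|k*\psi-P(t_\kappa)\ell(\psi)|\le C(\zeta+r)P(t_\kappa)\|\psi\| .
\ee
The first inequality is the bound on $\sup|\cA\psi|$. Both chains are regular, with average
conductance $(g_\kappa/m)[1+O(\zeta)]$. Applying \eqref{reg} to $Y$ and $\tilde Y$ we
obtain
\be\label{Qbound}
g_\kappa^2\int_{r\le1/2}\big(|Q-e^{-g_\kappa r}|+rQ\big)\le C\zeta,\qquad
Q\le e^{-cg_\kappa}\quad\text{for }r>1/2 .
\ee
The region $r\le1/2$ therefore contributes at most $C\Lambda_\kappa\zeta\|\psi\|$ to
\eqref{rankone}. The region $r>1/2$ contributes at most $b^Ce^{-cg_\kappa}\|\psi\|$. Since
$g_\kappa\ge cb/\ln b$, both are much smaller than $b^{-1/5}\|\psi\|$.

For the second norm, observe that $r|\cA\psi|\le Cb^{D+1}\|\psi\|$ for $r\le1/2$, while
$r|\cA\psi|\le mb\,e^{-cg_\kappa}\sup r|\psi|$ for $r>1/2$. Also
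$\Lambda_\kappa\sup r\psi_\kappa\le Cb\ln b$. After multiplication by $b^{-D-3}$, all these
terms are $O(b^{-2})\|\psi\|_+$.

(b) We have $|Q-Q_1|\le m(|Y-Y_1|+|\tilde Y-\tilde Y_1|)$ and
$\|(Y-Y_1)/r\|\le b\|U-U_1\|$, and likewise for $\tilde Y$. Since
$r|k*\psi|\le\sup r|\psi|$, the change of $Q$ obeys \eqref{holder} with exponent $1$. For
the change of $k$ it suffices to prove $\|f-f_1\|\le C_b\|U-U_1\|^\gamma$.

Let $0<\epsilon\le1/2$, and consider the rectangle $\epsilon\le x\le\epsilon^{-1/2}$,
$\epsilon\le y\le1$. Its complement contributes at most $C_b\epsilon^{1/6}$ to
$\|f-f_1\|$, by Lemma~\ref{Lpos} and \eqref{phi}. Every $Z$ is holomorphic and bounded by
$1$ for $\mathrm{Re}\,x>0$ and $|1-y|<1$. On the rectangle, $Z-Z_1$ thus has $C^3$ norm at
most $\epsilon^{-C}$ and $L^1$ norm at most $\epsilon^{-C}\|U-U_1\|$. By interpolation its
$C^2$ norm is at most $\epsilon^{-C}\|U-U_1\|^{1/5}$. As $f=\cD Z/r$, the rectangle
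contributes at most $\epsilon^{-C}\|U-U_1\|^{1/5}$, with a larger $C$. When $\|U-U_1\|$ is
small we take $\epsilon$ to be a small power of it. Otherwise there is nothing to prove.
\end{proof}

Define the \emph{cone} by $\|\psi\|_+\le2|\ell(\psi)|$. Let $\psi$ be the difference of the
functions $U$ of two conductors in the window, and let $\psi'=\cA\psi$.
Lemma~\ref{Llin}(a) has two consequences:
\begin{itemize}
\item[(C1)] If $\psi$ is in the cone, so is $\psi'$, and
$\ell(\psi')=[\Lambda_\kappa+O(b^{-1/5})]\,\ell(\psi)$.
\item[(C2)] If $\psi'$ is not in the cone, then $\|\psi'\|_+\le\frac12\|\psi\|_+$.
\end{itemize}
The first is immediate. The second follows from
$\|\psi'-\ell(\psi')\psi_\kappa\|_+\le3b^{-1/5}\|\psi\|_+$ and
$|\ell(\psi')|<\frac12\|\psi'\|_+$.

The norm $\|\psi\|_+$ is bounded, because $0\le U\le1/r$. If two trajectories stay in the
window forever, (C1) shows that their difference can never be a nonzero element of the
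cone. By (C2) it is then $O(2^{-n})$.

On the other hand, two members $g_0>\tilde g_0$ of a barrier family that lie in the window
differ by an element of the cone. Indeed,
\be
\frac{\partial U}{\partial\Gamma_i}=\frac1{(1+\Gamma_ix)^2}
\prod_{j\ne i}\frac{1-\Gamma_jy}{1+\Gamma_jx},
\ee
and $\psi/(g_0-\tilde g_0)$ is an average of such functions. By \eqref{elem} each of them
satisfies the bounds \eqref{Qbound} on $Q$ and is at most $(1+r)^{1-\tilde g_0}$. Hence
\be\label{start}
\ell(\psi)\ \text{ and }\ \|\psi\|_+\ \text{ are both equal to }\
\frac{g_0-\tilde g_0}{g_\kappa^2}\,[1+O(\zeta)].
\ee

\section{Exponents and scaling function}

We can now prove the theorem. Fix a barrier family. From here on $U_n$ denotes the function
$U$ at level $n$.

\emph{The critical point.} Each $g_n$ is continuous in $g_0$. By \eqref{flow}, a trajectory
that has left the window keeps moving in the same direction while it is in $[t_-,t_+]$. The
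values of $g_0$ that leave on the side of small conductance, and those that leave on the
other side, therefore form two disjoint open sets. Both are nonempty. So there is a value
$g_c$ whose trajectory $\bar U_n$ never leaves the window.

By \eqref{start} and (C1), every other trajectory of the family leaves. By
Lemma~\ref{Lray} it does so on the side of small conductance if $g_0<g_c$, and on the other
side if $g_0>g_c$. Equation \eqref{flow} and Lemmas~\ref{Lins} and \ref{Lmetal} now give
(i). Equation \eqref{flow} also shows that the critical trajectory satisfies
\be\label{narrow}
|b/\bar g_n-t_\kappa|\le Cb^{-2/3}\qquad\text{for all }n\ge0 .
\ee

\emph{The fixed point.} The trajectories $\bar U_n$ and $\bar U_{n+1}$ both stay in the
window. Hence $\bar U_n$ converges to a limit $U_*$, with error $O(2^{-n})$. The critical
trajectories of two different families also both stay in the window, so $U_*$ depends only
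on $b$ and $m$. The bound on $\sup|\cA\psi|$ shows that $\bar g_n$ converges as well.

By Lemma~\ref{Llin}, the operators $\cA$ of the pairs $(\bar U_n,\bar U_n)$ are uniformly
bounded for $\|\cdot\|$ and converge on the dense set where $\|\psi\|_+<\infty$. Their
strong limit $\cA_*$ is independent of the family and satisfies \eqref{rankone}. Thus
$\cA_*/\Lambda_\kappa$ is a small perturbation of a projection of rank one. It follows that
$\cA_*$ has a simple real eigenvalue, with a left eigenvector, of the form
\be
\Lambda_*=\Lambda_\kappa+O(b^{-1/5})>1,\qquad \ell_*=\ell+O(b^{-1/5}).
\ee
We define $\nu$ by $b^{1/\nu}=\Lambda_*$. Together with \eqref{narrow} this gives (iv).

Suppose that $U,\tilde U$ are in the window and that $\psi=U-\tilde U$ is in the cone. Then
$\|\psi\|_+$ is comparable to $|\ell_*(\psi)|$, and \eqref{holder} and (C1) give
\be\label{distort}
\ell_*(\psi')=\Lambda_*\,\ell_*(\psi)\,e^{O_b(\eta^\gamma)},\qquad
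\eta=\|U-U_*\|+\|\tilde U-U_*\| .
\ee

\emph{The power laws.} Let $g_0\ne g_c$ be close to $g_c$. Let $n_1$ be the first level
outside the window, and put $\psi_n=U_n-\bar U_n$. By (C1), $|\ell(\psi_n)|$ grows
geometrically up to $n_1$, and it is bounded. Since $\bar U_n\to U_*$ geometrically, the
sum of $\eta^\gamma$ over $n<n_1$ is bounded independently of $g_0$. Equations
\eqref{start} and \eqref{distort} yield
\be\label{growth}
\|\psi_n\|_+\asymp\Lambda_*^n\,|g_0-g_c|\qquad(n\le n_1).
\ee
At level $n_1$ the two average conductances differ by at least a positive constant, because
$b^{-2/3}$ in \eqref{narrow} is much smaller than $\zeta$. That difference is
$|\psi_{n_1}(0)|\le C_b\|\psi_{n_1-1}\|$. Therefore
\be\label{exit}
\Lambda_*^{n_1}|g_0-g_c|\asymp1,\qquad\text{that is,}\qquad
b^{n_1}\asymp|g_0-g_c|^{-\nu}.
\ee

The trajectory leaves $[t_-,t_+]$ at a level $n_2=n_1+O_b(1)$, where it is still regular.
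If $g_0<g_c$, we have $\varrho_{n_2}\ge\varrho_{n_2-1}^b\ge2^{-b}$ by \eqref{smallE}. The
number $a$ of Lemma~\ref{Lins} is then bounded above and below, and $\xi\asymp b^{n_2}$. If
$g_0>g_c$, we have $b/t_-\le g_{n_2}\le\kappa b/t_-$, and Lemma~\ref{Lmetal} gives
$\sigma\asymp\kappa^{-n_2}=b^{-(d-2)n_2}$. With \eqref{exit}, this proves (ii).

\emph{The scaling function.} For fixed $j$, the quotient $\psi_j/(g_0-g_c)$ has a limit
$\dot U_j$ in the norm $\|\cdot\|$ as $g_0\to g_c$. For $j=0$ this holds because the
$\Gamma_i$ are $C^1$, and for larger $j$ it follows from \eqref{holder}. In \eqref{distort}
at level $j$ we have $\eta\le C_b(2^{-j}+\Lambda_*^j|g_0-g_c|)$. Hence the limit
$A=\lim_j\Lambda_*^{-j}\ell_*(\dot U_j)$ exists and is positive.

Fix $u\ne0$ and take $g_0=g_c+u\Lambda_*^{-n}/A$. Constants may now depend on $u$. By
\eqref{exit} there is $i_0$ such that, for large $n$, the trajectory is in the window up to
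level $n-i_0$. Multiplying the factors \eqref{distort} we find, for fixed $i\ge i_0$ and
$n\to\infty$,
\be\label{match}
\ell_*(U_{n-i}-U_*)=u\Lambda_*^{-i}+O_b\big(\Lambda_*^{-(1+\gamma)i}\big)+o(1).
\ee
Take a second trajectory with the same $u$ and with final level $\tilde n$, possibly from
another family. Put $\phi_i=U_{n-i}-\tilde U_{\tilde n-i}$ and let $n,\tilde n\to\infty$.

If $\phi_i$ is not in the cone, no earlier difference was, and (C2) gives
$\|\phi_i\|=o(1)$. Any step multiplies the norm by at most $mb$, so $\|\phi_1\|=o(1)$. If
$\phi_i$ is in the cone, \eqref{match} gives
$\|\phi_i\|_+\le C_b\Lambda_*^{-(1+\gamma)i}+o(1)$. By \eqref{distort} the next $i-i_0$
steps multiply this by at most $C_b\Lambda_*^i$, and the remaining ones by a constant. In
both cases
\be
\limsup_{n,\tilde n\to\infty}\|\phi_1\|\le C_b\Lambda_*^{-\gamma i}.
\ee
Since $i$ is arbitrary, $\|\phi_1\|\to0$. By \eqref{secant},
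$|g_n-\tilde g_{\tilde n}|\le mb\,\|\phi_1\|\int|\hat k|\,d\omega$. The integral is at most
the larger of the two values of $\la G^2+2G\ra$. These are bounded in the window, and grow
by at most $9m^2$ in each of the last $i_0$ steps, as in Lemma~\ref{Lins}.

Hence $g_n$ has a limit $\cF(u)$, the same for all families. For $u=0$ this was shown
above. The function $\cF$ is nondecreasing by Lemma~\ref{Lray}. By \eqref{exit},
$n-n_2=\ln|u|/\ln\Lambda_*+O_b(1)$ uniformly in $u$, so Lemmas~\ref{Lins} and \ref{Lmetal}
give $\cF(-\infty)=0$ and $\cF(+\infty)=\infty$. This proves (iii) and completes the proof
of the theorem.\qed

As a check we compare \eqref{nu} with field theory, which predicts
$\nu\approx1/[2(d-2)]$ for the unitary class near two dimensions.\cite{EM} Letting
$b\to\infty$ at fixed $\kappa$, we have
\be
(d-2)\,\nu\longrightarrow\frac{\ln\kappa}{\ln\Lambda(t_\kappa)} .
\ee
The short-wire expansion\cite{zirnbauer,MMZ} $\cG(t)=1/t-t/45+\cdots$ gives
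$\ln\kappa\approx t_\kappa^2/45$ and $\ln\Lambda(t_\kappa)\approx2t_\kappa^2/45$. The right
side therefore tends to $1/2$ as $\kappa\to1$, in agreement with the prediction. At fixed
$d$, by contrast, $\Lambda(t_\kappa)\sim(d-2)\ln b$ and $\nu\sim\ln b/\ln\ln b$. So $\nu$
depends on the lattice and not only on its dimension, and it should not be read as an
estimate for the cubic lattice.

\section{Conclusion}

We have represented a unitary cavity with two non-ideal leads as a convolution of positive
densities on the product of a hyperbolic plane and a sphere. On diamond lattices with
$(1+\delta)b\le m\le b^D$ and $b$ large, this reduces the Anderson transition to a map with
one fixed point in the critical window and one unstable direction. For the average
conductance we deduced a unique critical point, power laws obeying Wegner's relation, and a
scaling function that is independent of the barriers.

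The composition law is exact for all $b$ and $m$. A large $b$ is needed in order to compare
a chain with a wire, and our argument does not settle small lattices such as $b=2$, $m=4$.
The critical distribution of the conductance, and the orthogonal and symplectic classes,
also lie outside the present proof.

\begin{thebibliography}{99}
\bibitem{beenakker} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).
\bibitem{VK} P. Vidal and E. Kanzieper, Phys. Rev. Lett. \textbf{108}, 206806 (2012).
\bibitem{JVK} A. Jarosz, P. Vidal and E. Kanzieper, arXiv:1412.7970.
\bibitem{RMNV} S. Rodr\'iguez-P\'erez, R. Marino, M. Novaes and P. Vivo,
\emph{Statistics of quantum transport in weakly non-ideal chaotic cavities},
arXiv:1308.2879.
\bibitem{OBN} L. H. Oliveira, P. H. S. Bento and M. Novaes, arXiv:2203.16667.
\bibitem{wegner} F. Wegner, Z. Phys. B \textbf{25}, 327 (1976).
\bibitem{AALR} E. Abrahams, P. W. Anderson, D. C. Licciardello and T. V. Ramakrishnan,
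Phys. Rev. Lett. \textbf{42}, 673 (1979).
\bibitem{EM} F. Evers and A. D. Mirlin, Rev. Mod. Phys. \textbf{80}, 1355 (2008).
\bibitem{shapiro} B. Shapiro, Phys. Rev. Lett. \textbf{48}, 823 (1982).
\bibitem{efetov} K. B. Efetov, \emph{Supersymmetry in Disorder and Chaos} (Cambridge
University Press, 1997).
\bibitem{DFZ} W. Drunk, D. Fuchs and M. R. Zirnbauer, Ann. Phys. (Leipzig) \textbf{1}, 134
(1992).
\bibitem{openai} OpenAI, \emph{Pure-point spectrum for the two-dimensional Anderson model
at every positive disorder} and \emph{Absolutely continuous spectrum for weak-disorder
Anderson models in dimensions at least three}, preprints (2026), github.com/openai/math.
\bibitem{AL} A. Aggarwal and P. Lopatto, \emph{Mobility edge for the Anderson model on the
Bethe lattice}, preprint (2025).
\bibitem{vSW} P. von Soosten and S. Warzel, arXiv:1705.04165.
\bibitem{poudevigne} R. Poudevigne, \emph{Monotonicity and phase transition for the VRJP
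and the ERRW}, J. Eur. Math. Soc. \textbf{26} (2024).
\bibitem{BO} A. N. Berker and S. Ostlund, J. Phys. C \textbf{12}, 4961 (1979).
\bibitem{zirnbauer} M. R. Zirnbauer, Phys. Rev. Lett. \textbf{69}, 1584 (1992).
\bibitem{MMZ} A. D. Mirlin, A. M\"uller-Groeling and M. R. Zirnbauer, Ann. Phys. (N.Y.)
\textbf{236}, 325 (1994).
\bibitem{rejaei} B. Rejaei, Phys. Rev. B \textbf{53}, R13235 (1996).
\bibitem{helgason} S. Helgason, \emph{Groups and Geometric Analysis} (Academic Press,
1984).
\bibitem{BK} F. A. Berezin and F. I. Karpelevich, Dokl. Akad. Nauk SSSR \textbf{118}, 9
(1958); B. Hoogenboom, Ark. Mat. \textbf{20}, 69 (1982).
\end{thebibliography}

\end{document}
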